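\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\Bu}{\mathfrak{B}_u}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\den}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathrm{Var}}

\title{The Mixing Exponents of the Swendsen-Wang Algorithm\\ on Block Mean-Field Potts Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Swendsen-Wang algorithm for the ferromagnetic Potts model with $q\geq3$ colors and no external field. On the complete graph, by work of Galanis, \v{S}tefankovi\v{c} and Vigoda and of Gheissari, Lubetzky and Peres, its mixing time at a fixed temperature is $\Theta(1)$, $\Theta(\log n)$, $\Theta(n^{1/3})$ or $\exp(\Theta(n))$. We determine how far this classification extends to connected mean-field models with finitely many blocks, whose couplings and block proportions are fixed as $n\to\infty$. The exponent $1/3$ turns out to be the first of an infinite sequence. For every $q\geq3$ and $k\geq2$ we construct a blow-up of a fixed graph, and a fixed temperature, for which the mixing time is $\Theta(n^{(k-1)/(k+1)})$. We then prove that nothing else can happen: every model in the class has mixing time $\Theta(1)$, $\Theta(\log n)$, $\exp(\Theta(n))$, or $\Theta(n^{(k-1)/(k+1)})$ for an integer $k\geq2$.
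\end{abstract}

\section{Introduction}

At the boundary between fast and slow mixing, the mixing time of a Markov chain is often a power of the system size. Such powers are usually computed on the complete graph, in the hope that they are typical of mean-field systems. For the Swendsen-Wang algorithm with $q\geq 3$ colors, we find all the powers that occur in mean-field systems with finitely many kinds of vertices.

A \emph{block model} consists of a probability vector $\rho=(\rho_1,\dots,\rho_m)$ with positive entries and a nonzero, symmetric, nonnegative, irreducible $m\times m$ matrix $J$. Neither depends on $n$. The $n$ vertices are split into blocks $V_1,\dots,V_m$ with $|V_i|=\rho_in+O(1)$, and for distinct $x\in V_i$, $y\in V_j$ we set $p_{xy}=J_{ij}/n$. The $q$-state ferromagnetic Potts distribution on configurations $X:V\to[q]$ is
\[
\mu(X)\propto\prod_{\{x,y\}:\,X(x)=X(y)}(1-p_{xy})^{-1}.
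\]
The main example is $J=BA_H$, where $B>0$ and $A_H$ is the adjacency matrix of a connected graph $H$, loops allowed. Then $\mu$ is the usual Potts distribution, at inverse temperature $-\ln(1-B/n)$, on a \emph{blow-up} of $H$. This is the simple graph in which $x\in V_i$ and $y\in V_j$ are adjacent when $ij$ is an edge of $H$. Complete graphs and complete multipartite graphs are blow-ups.

A transition $X_t\to X_{t+1}$ of the Swendsen-Wang (SW) algorithm has two parts.
\begin{itemize}
\item \emph{Percolation step:} join each pair $x,y$ with $X_t(x)=X_t(y)$ independently with probability $p_{xy}$.
\item \emph{Coloring step:} give the resulting components independent uniform colors from $[q]$.
\end{itemize}
The chain is reversible with respect to $\mu$. Its mixing time $\Tmix$ is the least $t$ such that, for every $X_0$, the law of $X_t$ is within total variation distance $1/4$ of $\mu$.

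The complete graph ($m=1$, $J=B$) is well understood. For $q=2$, Long, Nachmias, Ning and Peres \cite{LNNP} found the critical mixing time $\Theta(n^{1/4})$. For $q\geq3$, Gore and Jerrum \cite{GJ} discovered slow mixing at the ordering transition. Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV} then treated every $B$, and Gheissari, Lubetzky and Peres \cite{GLP} sharpened the slow regime. With $\Bu=\inf_{z>0}\{z+qz/(e^z-1)\}$, the outcome is
\begin{equation}\label{eq:known}
\Tmix=\begin{cases}\Theta(1)&B<\Bu,\\ \Theta(n^{1/3})&B=\Bu,\\ \exp(\Theta(n))&\Bu<B<q,\\ \Theta(\log n)&B\geq q.\end{cases}
\end{equation}
Blanca and Sinclair \cite{BS} studied the analogous random-cluster chain. Later work on the complete graph established cutoff for $B>q$ \cite{BSong} and fast mixing from suitable random initial states \cite{BGZ}. Much less is known for several blocks. The closest work is that of Park et al.\ \cite{Park}, who extended the method of \cite{GSV} to complete bipartite graphs for $q=2$ and proved an $O(\log n)$ bound away from the critical point.

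Our first result shows that \eqref{eq:known} does not extend to all blow-ups. In particular, no bound $O(n^\gamma)$ with a single $\gamma<1$ covers those that mix in polynomial time.

\begin{theorem}\label{thm:examples}
For all integers $q\geq3$ and $k\geq2$, there are a connected graph $H$ (loops allowed), proportions $\rho$ and a constant $B>0$ such that the SW algorithm on the $n$-vertex blow-up of $H$ has
\[\Tmix=\Theta\big(n^{(k-1)/(k+1)}\big).\]
\end{theorem}

Our second result shows that these examples complete the list.

\begin{theorem}\label{thm:list}
For every integer $q\geq3$ and every block model, $\Tmix$ is $\Theta(1)$, $\Theta(\log n)$, $\exp(\Theta(n))$, or $\Theta(n^{(k-1)/(k+1)})$ for some integer $k\geq2$.
\end{theorem}

The possible exponents are therefore exactly $\frac13,\frac12,\frac35,\frac23,\frac57,\dots$, and a block model that does not mix in sublinear time needs exponential time. Theorem~\ref{thm:main} below says which case applies to a given model. The parameters in Theorem~\ref{thm:examples} are finely tuned and come from an existence argument. The examples with $k\geq3$ must have unequal degrees, by the following corollary.

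\begin{corollary}\label{cor:regular}
Let $q\geq3$. If a block model has $\sum_jJ_{ij}\rho_j=B$ for every $i$, then \eqref{eq:known} holds for it.
\end{corollary}

Degenerate critical points are familiar in equilibrium. Ellis and Newman \cite{EN} obtained them in Curie-Weiss models by varying the single-spin distribution, and K\"ulske and Mei{\ss}ner \cite{KM} studied those created by external fields in the Potts model. Here the spins are standard, there is no field, and the degeneracy has to come from the graph. Our construction uses a special power law. It is closely related to the exponent at which Giardin\`a et al.\ \cite{GGHJM} found that the annealed Potts transition on rank-one random graphs changes its order.

Section~\ref{sec:approach} states the precise classification and outlines the proofs. Sections~\ref{sec:fix} and~\ref{sec:graphs} contain the deterministic and the random graph estimates. We prove slow mixing in Section~\ref{sec:slow} and give the couplings in Section~\ref{sec:couple}. Sections~\ref{sec:enter} and~\ref{sec:marginal} analyze the start of the chain and its behavior near degenerate fixpoints. The classification is completed in Section~\ref{sec:proof}, and Theorem~\ref{thm:examples} is proved in Section~\ref{sec:construct}.

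\section{Proof Approach}\label{sec:approach}

\subsection{The simplified Swendsen-Wang map}

Products and functions of vectors are taken coordinatewise, $a<b$ means strict inequality in every coordinate, and $|a|$ is the maximum norm. Let $\uu=\one/q$ and $M_{ij}=J_{ij}\rho_j$. The \emph{density} of $S\subseteq V$ is $\den S=(|S\cap V_i|/|V_i|)_{i\leq m}$, and $\alpha_c(X)$ is the density of color class $c$ in $X$.

Let $\lambda(a)$ be the spectral radius of $\mathrm{diag}(a)M$. A color class of density $a$ is supercritical in the percolation step when $\lambda(a)>1$. The density of its giant component is close to $G(a)$, the largest zero in $[0,1]^m$ of
\[\Gamma_a(\theta):=a(\one-e^{-M\theta})-\theta.\]
As in \cite{GSV,Park}, we describe the largest color class by the map
\[F(a):=\uu+(1-1/q)\,G(a),\qquad a\in(0,1]^m.\]

A fixpoint of $F$ is \emph{attractive} if all orbits that start close enough converge to it. A fixpoint $a\neq\uu$ is \emph{ordered}. At an ordered fixpoint the Jacobian $F'(a)$ has positive entries (Lemma~\ref{lem:F}), and we denote its Perron eigenvalue by $r(a)$. An ordered fixpoint is \emph{marginal} if $r(a)=1$. Its \emph{order} is then the least integer $k$ such that $|F(p)-p|=\Omega(|p-a|^k)$ as $p\to a$.

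\begin{theorem}\label{thm:main}
Let $q\geq3$ and fix a block model. Then $F$ has an attractive fixpoint. It has finitely many marginal fixpoints, each of finite order at least $2$. Moreover:
\begin{enumerate}
\item If there are at least two attractive fixpoints, then $\Tmix=\exp(\Theta(n))$.
\item If there is only one and marginal fixpoints exist, then $\Tmix=\Theta(n^{(k-1)/(k+1)})$, where $k$ is the largest order of a marginal fixpoint.
\item If there is only one and no marginal fixpoint exists, then $\Tmix=\Theta(1)$ when the attractive fixpoint is $\uu$, and $\Tmix=\Theta(\log n)$ otherwise.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:list} is an immediate consequence.

\subsection{Proof Sketches}

{\bf Why the list is discrete:} By the Perron-Frobenius theorem, a marginal fixpoint has only one slow direction. At distance $x$ along it, the drift is of order $x^k$ and the variance of a step is of order $1/n$. These balance in a window of width $n^{-1/(k+1)}$, which takes $n^{(k-1)/(k+1)}$ steps to cross.

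{\bf Avoiding the other fixpoints:} We have no description of the fixpoints with $r(a)>1$. Instead we bound the chain from below by increasing orbits of $F$, and from above by decreasing ones. These orbits stop only at attractive or marginal fixpoints. The noise carries the chain past the marginal ones that are not attractive.

{\bf Realizing every order:} For couplings $J_{ij}=Bw_iw_j$, the fixpoint equation reduces to a scalar equation that is linear in the distribution of the weights $w_i$. The difficulty is that this distribution must be nonnegative. For $q\geq3$ there is a power law whose contribution to the equation is flat. Adding a large multiple of it allows us to use signed distributions, and these can produce a zero of any order.

\subsection{Conventions}

Constants may depend on $q$ and the model. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $\exp(-\Omega(\log^2n))$. We put $e_n=(\log n)^6/n$.

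The law of $X_{t+1}$ depends only on the partition of $V$ into the color classes of $X_t$, so we may rename the colors after each step. Unless stated otherwise, the largest component receives color $1$. Two copies that agree after renaming can be made equal one step later.

We use two standard facts \cite[Chapters 4--5]{LP}. If the time-$t$ laws from any two initial states are at distance $1-\Omega(1)$, then $\Tmix=O(t)$. If for some two initial states they are at distance more than $1/2$, then $\Tmix>t$.

\section{Stability analysis of the fixpoints of $F$}\label{sec:fix}

The ratio $G_i(a)/a_i$ is the survival probability of the branching process in which a particle of type $i$ has Poisson$(M_{ij}a_j)$ children of type $j$. We use the following standard properties for $a>0$; see \cite[Sections 5--6]{BJR}. The map $G$ is continuous and nondecreasing. It vanishes when $\lambda(a)\leq1$. When $\lambda(a)>1$, it is positive and is the only nonzero zero of $\Gamma_a$ in $[0,1]^m$. Define
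\[f(y):=\frac{e^y-1}{e^y+q-1}=\frac yq+\frac{q-2}{2q^2}y^2+O(y^3).\]

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item If $\lambda(a)>1$, then $\lambda(a-G(a))<1$, $F$ is analytic near $a$, and $F'(a)$ has positive entries.
\item Write $a=\uu+(1-1/q)\theta$. Ordered fixpoints correspond to the nonzero solutions $\theta\geq0$ of $\theta=f(M\theta)$, and they satisfy $\lambda\big(\frac{\one-a}{q-1}\big)<1$. Near such a point, $|F(a)-a|=\Theta(|f(M\theta)-\theta|)$.
\item The ordered fixpoints form a compact set. If $\lambda(\uu)=1$ and $v$ is a Perron vector of $M$, then $F(\uu+sv)>\uu+sv$ for small $s>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g=G(a)$ and $y=Mg>0$. Then $a-g=ae^{-y}$, so $(a-g)Mg=aye^{-y}<g$ and $\lambda(a-g)<1$. Hence $\Gamma_a'(g)=\mathrm{diag}(a-g)M-I$ is invertible. The implicit function theorem gives analyticity and
\[G'(a)=\big(I-\mathrm{diag}(a-g)M\big)^{-1}\mathrm{diag}(g/a).\]
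This matrix is positive because $M$ is irreducible.

For $a=\uu+(1-1/q)\theta$ we have the identity
\begin{equation}\label{eq:identity}
\Gamma_a(\theta)=\tfrac1q\big(\one+(q-1)e^{-M\theta}\big)\big(f(M\theta)-\theta\big).
\end{equation}
Part 2 follows from this, the invertibility of $\Gamma_a'(G(a))$, and $(\one-a)/(q-1)=a-\theta$.

If ordered fixpoints accumulated at $\uu$, then $\lambda(\uu)\geq1$. But $f(y)>y/q$ for small $y>0$, so a small positive solution has $\theta>M\theta/q$, which forces $\lambda(\uu)<1$. This proves compactness. Finally, if $Mv=qv$ and $\theta$ is a small positive multiple of $v$, then \eqref{eq:identity} is positive. Hence $G(a)>\theta$, that is, $F(a)>a$.
\end{proof}

Let $a$ be a marginal fixpoint. Let $v,\ell>0$ be right and left Perron vectors of $F'(a)$ with $\ell\cdot v=1$, and let $P=I-v\ell^{\mathsf T}$. On the range of $P$, the matrix $F'(a)$ has spectral radius less than $1$.

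\begin{lemma}\label{lem:marginal}
There are finitely many marginal fixpoints. Each such $a$ has a finite order $k\geq2$, and there is $\chi\neq0$ for which the following hold.
\begin{enumerate}
\item There is an analytic curve $\gamma(s)=a+sv+O(s^2)$ with $F(\gamma(s))-\gamma(s)=(\chi s^k+O(s^{k+1}))v$.
\item There is a polynomial $\xi(p)=\ell\cdot(p-a)+O(|p-a|^2)$ with
\[\xi(F(p))=\xi(p)+\chi\,\xi(p)^k+O(|p-a|^{k+1}).\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use the classical Lyapunov-Schmidt and normal form reductions. The map $p\mapsto(\ell\cdot(p-a),P(F(p)-p))$ is an analytic diffeomorphism near $a$. Let $\gamma(s)$ be the preimage of $(s,0)$. Then $\gamma'(0)=v$ and $F(\gamma(s))-\gamma(s)=d(s)v$, where $d$ is analytic and $d(0)=d'(0)=0$. For $s=\ell\cdot(p-a)$, the vector $P(F(p)-p)$ has size $\Theta(|p-\gamma(s)|)$, and $\ell\cdot(F(p)-p)=d(s)+O(|p-\gamma(s)|)$. Thus
\[|F(p)-p|=\Theta\big(|p-\gamma(s)|+|d(s)|\big).\]
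So the order of $a$ is the order of vanishing of $d$, and $a$ is an isolated fixpoint unless $d\equiv0$.

The marginal fixpoints that are not isolated fixpoints form a compact set. Suppose it is nonempty, and take $a$ in it with the largest coordinate sum. For small $s>0$, the point $\gamma(s)>a$ is a non-isolated fixpoint. It is marginal, since $F'(\gamma(s))$ fixes the positive vector $\gamma'(s)$. This contradicts the choice of $a$. Hence all marginal fixpoints are isolated, there are finitely many, and Part 1 holds.

For Part 2, take linear coordinates $(s,y)$ in which $F'(a)=1\oplus A$. On homogeneous polynomials of a given degree, the operator $h\mapsto h\circ F'(a)-h$ preserves the span of the monomials that involve $y$. It is invertible there, because all eigenvalues of $A$ have modulus less than $1$. Starting from $\xi=s$, we can therefore correct $\xi$ in degrees $2,\dots,k$ in turn to obtain
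\[\xi\circ F-\xi=\sum_{j=2}^k\chi_j\xi^j+O(|p-a|^{k+1}).\]
At $p=\gamma(s)$ the left side is $\chi s^k+O(s^{k+1})$. Hence $\chi_j=0$ for $j<k$, and $\chi_k=\chi$.
\end{proof}

A marginal fixpoint of even order is \emph{rising} if $\chi>0$ and \emph{falling} if $\chi<0$. A \emph{floor} is a vector $b\in(0,1)^m$ with $F(b)>b$ and $\lambda\big(\frac{\one-b}{q-1}\big)<1$. The next lemma applies the usual method of monotone iteration \cite{HS}.

\begin{lemma}\label{lem:orbits}
\begin{enumerate}
\item A fixpoint $a$ is attractive exactly in these cases: $a=\uu$ and $\lambda(\uu)<1$; $a$ is ordered and $r(a)<1$; $a$ is marginal, $k$ is odd and $\chi<0$. In each case there are $a^-<a<a^+$ arbitrarily close to $a$ such that $a^-$ is a floor and $F(a^+)<a^+$.
\item Let $b$ be a floor and $b\leq p\leq\one$. If $F(p)>p$, the orbit of $p$ converges to an attractive or rising fixpoint $a>p$. If $F(p)<p$, it converges to an attractive or falling fixpoint $a$ with $b<a<p$.
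\end{enumerate}
\end{lemma}
\begin{proof}
For an ordered fixpoint with $r(a)\neq1$, put $\gamma(s)=a+sv$ with $v$ a Perron vector of $F'(a)$. If $\lambda(\uu)<1$, then $F$ is constant near $\uu$, and we put $\gamma(s)=\uu+s\one$. In the three listed cases, $a$ is isolated and all coordinates of $F(\gamma(s))-\gamma(s)$ have the sign of $-s$ for small $s$. Take $a^\pm=\gamma(\pm s)$. Their orbits converge monotonically to $a$ and trap all orbits between them.

At a rising or falling fixpoint, the sign is that of $\chi$ on both sides. At every other ordered fixpoint it is the sign of $s$. When $\lambda(\uu)=1$, Lemma~\ref{lem:F} gives a positive sign just above $\uu$. In all these cases, orbits starting arbitrarily close move monotonically away. This proves Part 1.

In Part 2 the orbit is monotone, so it converges to a fixpoint $a\geq F(b)>b$. If $a=\uu$, then $\uu<(\one-b)/(q-1)$, so $\lambda(\uu)<1$ and $a$ is attractive. Suppose that $F(p)>p$ and that $a$ is ordered but neither attractive nor rising. Then there is $p'$ with $p<p'<a$ and $F(p')<p'$. The orbit of $p$ stays below $p'$, a contradiction. The decreasing case is symmetric.
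\end{proof}

\section{Random Graph Lemmas}\label{sec:graphs}

Let $\mathcal G_a$ be the result of the percolation step on a set of density $a$, with components $C_1,C_2,\dots$ in decreasing order of size. The estimates for $\mathcal G_a$ are uniform over $a$ in a compact subset of $(0,1]^m$. The exploration arguments are of a standard kind \cite{ML,NP}, but we need error terms that are small enough for every $k$.

\subsection{The giant component}

Let $C(S)$ be the union of the components that meet a fixed set $S$. Explore it by processing one vertex at a time. Give each vertex $y\in V_j\setminus S$ of $\mathcal G_a$ independent Bernoulli$(J_{ij}/n)$ variables indexed by pairs $(i,h)$. If $y$ is still unreached when the $h$-th vertex of block $i$ is processed, variable $(i,h)$ decides whether they are joined.

For a density $\theta$, let $N_j(\theta)$ count the vertices $y\in V_j\setminus S$ with a success at some $(i,h)$, $h\leq\theta_i|V_i|$. This is a binomial variable. Put $Z_j(\theta)=(N_j(\theta)-EN_j(\theta))/|V_j|$. When the exploration ends, the reached vertices are exactly the processed ones. So $\theta=\den{C(S)}$ satisfies
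\begin{equation}\label{eq:explore}
\Gamma_a(\theta)+\den Se^{-M\theta}=-Z(\theta)+O(1/n).
\end{equation}
There are at most $(n+1)^m$ possible densities, so we can take union bounds over $\theta$.

The first lemma controls the mass of all large components, a device used in \cite{GLP}.

\begin{lemma}\label{lem:coarse}
For every $\delta>0$ there is $K$ such that, with probability $1-e^{-\Omega(n)}$, we have $|\den{C_1}-G(a)|\leq\delta$, and at most $\delta n$ vertices lie in other components of size greater than $K$.
\end{lemma}
\begin{proof}
Take $\delta'$ small in terms of $\delta$. By compactness, if $|\Gamma_a(\theta)|$ is small enough, then $\theta$ is within $\delta'$ of $0$ or of $G(a)$. Apply \eqref{eq:explore} and Hoeffding's inequality to all $S$ with $|S|\leq n/K$. For large $K$, with probability $1-e^{-\Omega(n)}$, every union of at most $n/K$ components has density within $\delta'$ of $0$ or of $G(a)$.

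Let $W$ be the union of the components larger than $K$. If $|G(a)|\leq\delta/3$, we are done. Otherwise $\lambda(a)-1$ is bounded below in terms of $\delta$. Fix $S$ of density $(\delta'/K)\one+O(1/n)$. If $|\den W|\leq\delta'$, then $\theta=\den{C(S)}=O(\delta')$. For a normalized left Perron vector $\ell$ of $\mathrm{diag}(a)M$, this gives
\[\ell\cdot\Gamma_a(\theta)=(\lambda(a)-1)\,\ell\cdot\theta+O(|\theta|^2)\geq0.\]
Then \eqref{eq:explore} forces $|Z(\theta)|=\Omega(\delta'/K)$, which has probability $e^{-\Omega(n)}$. So we may assume that $\den W$ is within $\delta'$ of $G(a)$. Add the components of $W$ one at a time. The density must jump from near $0$ to near $G(a)$, so a single component has density within $2\delta'$ of $G(a)$.
\end{proof}

\begin{lemma}\label{lem:fine}
Suppose that $|\lambda(a)-1|=\Omega(1)$. Then w.o.p.\ $|\den{C_1}-G(a)|=O(n^{-1/2}\log n)$ and $|C_2|\leq\log^3n$. If $\lambda(a)<1$, then also $|C_1|\leq\log^3n$ w.o.p. Moreover,
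\[E\den{C_1}=G(a)+O(e_n),\quad E|\den{C_1}-G(a)|^4=O(n^{-2}),\quad E\Big(\sum_{j\geq2}|C_j|^2\Big)^2=O(n^2).\]
\end{lemma}
\begin{proof}
We have $|\Gamma_a(\theta)|=\Omega(\min\{|\theta|,|\theta-G(a)|\})$ on $[0,1]^m$. Near $0$ this follows by pairing with $\ell$, near $G(a)$ from invertibility of the derivative, and elsewhere from compactness. By Bernstein's inequality, w.o.p.
\[|Z(\theta)|=O\big(\sqrt{|\theta|/n}\,\log n+(\log^2n)/n\big)\quad\text{for all }\theta.\]
So if $|S|=O(\log^2n)$, then w.o.p.\ either $|C(S)|=O(\log^2n)$ or $\den{C(S)}=G(a)+O(n^{-1/2}\log n)$. Applying this to singletons and using Lemma~\ref{lem:coarse} proves the w.o.p.\ assertions.

The exploration from a vertex $x$, stopped after $\log^3n$ vertices, can be coupled with the Poisson branching process with failure probability $O(e_n)$. Conditioned on extinction, that process is subcritical, since $\lambda(a-G(a))<1$. Its size then has exponential tails. Hence, for $x$ in block $i$,
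\[\Pr(|C(x)|>\log^3n)=G_i(a)/a_i+O(e_n),\qquad E\big[|C(x)|^2;\,|C(x)|\leq\log^3n\big]=O(1).\]
Summing over $x$ gives the first moment estimate and, by Cauchy-Schwarz, the third.

For the second we may assume $\lambda(a)>1$. Let $S$ consist of $\lceil\log^2n\rceil$ vertices of one block. By symmetry, $S$ meets $C_1$ w.o.p., so $|C(S)\setminus C_1|=O(\log^5n)$. Let $\theta_0$ be a rounding of $G(a)$. When $|\theta-\theta_0|=O(n^{-1/2}\log n)$, the difference $N_j(\theta)-N_j(\theta_0)$ is a sum of independent bounded variables with total variance $O(\sqrt n\log n)$. So w.o.p.\ $|Z(\theta)-Z(\theta_0)|\leq n^{-2/3}$ for all such $\theta$. Now \eqref{eq:explore} gives $|\den{C_1}-G(a)|=O(|Z(\theta_0)|+n^{-2/3})$ w.o.p., and $E|Z(\theta_0)|^4=O(n^{-2})$.
\end{proof}

\subsection{Near the scaling window}

Domination by a branching process shows that, for $\eps\geq n^{-1/2}$,
\begin{equation}\label{eq:sub}
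\lambda(a)\leq1-\eps\quad\Longrightarrow\quad E\sum_j|C_j|^2=O(n/\eps).
\end{equation}
We now explore the whole graph, processing one vertex per step. A vertex is \emph{active} if it has been reached but not processed. When none is active, we first activate an unreached vertex, called a \emph{root}.

\begin{lemma}\label{lem:window}
For every small $\eta>0$ there are $\eps_0,K>0$ with the following property. Suppose that $\eps:=\lambda(a)-1\in[n^{-1/3},\eps_0]$. With probability at least $1-K/(\eps^3n)$, within $O(\eps n)$ steps the exploration completes components of total size at most $\eta\eps n$, followed by a component $C$ with
\[|\lambda(a-\den C)-(1-\eps)|\leq\eta\eps.\]
In particular $|C|=\Theta(\eps n)$. The statement holds uniformly if $J$ is multiplied by a factor in $[1,2]$.
\end{lemma}
\begin{proof}
Let $\theta_t$ and $A_t$ be the densities of the processed and the active vertices after $t\leq K_0\eps n$ steps, where $K_0$ is a large constant. Let $\pi_{t,j}=\prod_i(1-J_{ij}/n)^{\theta_{t,i}|V_i|}$. Apart from the removal of roots, the unreached density divided by $\pi_t$ is a martingale. That is, $(a-\theta_t-A_t)/\pi_t=a-s_t+W_t$, where $W_t$ is a martingale whose increments have variance $O(n^{-2})$, and $s_t\geq0$ grows by $O(1/n)$ at each root and is otherwise constant. Rearranging,
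\begin{equation}\label{eq:active}
A_t=\Gamma_a(\theta_t)+\pi_t(s_t-W_t)+O(\eps/n).
\end{equation}
Take $\eta'$ small in terms of $\eta$, and $\eps_0\leq\eta'$. By Doob's inequality, $\max_t|W_t|\leq\eta'\eps^2$ except with probability $K/(\eps^3n)$. Assume this bound.

Let $\ell,v$ be left and right Perron vectors of $\mathrm{diag}(a)M$ with $\ell\cdot v=1$ and $|v|=1$. Then $\ell\cdot\Gamma_a(\theta_t)=O(\eps^2)$. Evaluating \eqref{eq:active} at the times when $A_t=0$ shows that $s_t=O(\eps^2)$ throughout. It follows in turn that $A_t$, $\Gamma_a(\theta_t)$ and $(\mathrm{diag}(a)M-\lambda(a)I)\theta_t$ are $O(\eps^2)$. So $\theta_t=\tau_tv+O(\eps^2)$, where $\tau_t=\ell\cdot\theta_t$ grows by $\Theta(1/n)$ per step. With $\beta=\frac12\ell\cdot(a(Mv)^2)$, we obtain
\[\ell\cdot A_t=\eps\tau_t-\beta\tau_t^2+\ell\cdot s_t+O(\eta'\eps^2).\]
Choose $K_0$ so that $\tau_t$ reaches $2\eps/\beta$. If $A_t=0$, then either $\tau_t=O(\eta'\eps)$ or $\tau_t\geq\eps/\beta-O(\eta'\eps)$. At the last time of the first kind, $s_t=O(\eta'\eps^2)$. While the next component $C$ is explored, $s_t$ is constant and $A_t\geq0$. So $C$ is completed when $\tau_t=\eps/\beta+O(\eta'\eps)$, and $\den C=(\eps/\beta)v+O(\eta'\eps)$.

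Since $aMv=\lambda(a)v$, we have $\ell\cdot(v\,Mv)=2\beta/\lambda(a)$. First-order perturbation of the Perron eigenvalue now gives $\lambda(a-\den C)=\lambda(a)-2\eps+O(\eta'\eps)$.
\end{proof}

We stop this exploration when it first completes a component larger than $\eta\eps n$, or after $K_0\eps n$ steps. On the event of the lemma, the unexplored vertices carry a fresh random graph with $\lambda\leq1-\eps/2$, to which \eqref{eq:sub} applies.

\subsection{One iteration of the SW algorithm}

A state is \emph{$\eta$-tame} if $\alpha_1\geq\eta\one$ and $\lambda(\alpha_c)\leq1-\eta$ for all $c\geq2$. It has \emph{shape $\theta\in[0,1]^m$ with error $\delta$} if
\[|\alpha_1-\uu-(1-1/q)\theta|\leq\delta,\qquad|\alpha_c-\uu+\theta/q|\leq\delta\quad(c\geq2).\]

\begin{lemma}\label{lem:step}
Fix $\eta,\delta>0$. Let $X_t$ be $\eta$-tame, and let $a=\alpha_1(X_t)$.
\begin{enumerate}
\item With probability $1-e^{-\Omega(n)}$, the state $X_{t+1}$ has shape $G(a)$ with error $\delta$.
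\item If $|\lambda(a)-1|\geq\eta$, then $\nu:=\alpha_1(X_{t+1})-F(a)$ satisfies $|\nu|\leq n^{-0.45}$ w.o.p., and
\[|E\nu|=O(e_n),\qquad E|\nu|^4=O(n^{-2}),\qquad\Var(z\cdot\nu)=\Omega(|z|^2/n)\ \text{ for all }z.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Each class $c\geq2$ is contained in a set whose density is bounded below and has $\lambda\leq1-\eta/2$. So Lemmas~\ref{lem:coarse} and~\ref{lem:fine} bound its components. Given the components, the coloring step produces sums of independent variables. Hoeffding's inequality gives Part 1 and the w.o.p.\ bound. The centered coloring noise has fourth moment $O(n^{-4}E(\sum|C|^2)^2)$, where the sum omits the largest component. The first two moment bounds thus follow from Lemma~\ref{lem:fine}. The variance bound holds because each block has $\Omega(n)$ isolated vertices in expectation, and these are colored independently.
\end{proof}

For a floor $b$, let $\mathcal R(b)$ be the set of states with $\alpha_1\geq b$ and $\alpha_c\leq(\one-b)/(q-1)$ for $c\geq2$. These states are tame, so the monotonicity of $F$ gives the following.

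\begin{corollary}\label{cor:persist}
Fix a floor $b$, a vector $p\in(0,1]^m$ and $\delta>0$, and let $X_t\in\mathcal R(b)$. With probability $1-e^{-\Omega(n)}$, we have $X_{t+1}\in\mathcal R(b)$, and
\[\alpha_1(X_t)\geq p\Rightarrow\alpha_1(X_{t+1})\geq F(p)-\delta\one,\qquad\alpha_1(X_t)\leq p\Rightarrow\alpha_1(X_{t+1})\leq F(p)+\delta\one.\]
In particular, a bound $\alpha_1\geq p$ persists if $F(p)>p$, and a bound $\alpha_1\leq p$ persists if $F(p)<p$.
\end{corollary}

\section{Slow mixing with two attractive fixpoints}\label{sec:slow}

We say that the chain \emph{starts at $a$} if $\alpha_1=a$ and $\alpha_c=(\one-a)/(q-1)$ for $c\geq2$, up to rounding.

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:main}]
Start the chain at an attractive fixpoint $a$, and take $a^\pm$ from Lemma~\ref{lem:orbits}. By Corollary~\ref{cor:persist}, with probability $1-o(1)$ it remains in $\mathcal R(a^-)\cap\{\alpha_1\leq a^+\}$ for $e^{\Omega(n)}$ steps. In this set the largest color class has density close to $a$. So chains started at two different attractive fixpoints remain at distance $1-o(1)$ for $e^{\Omega(n)}$ steps.

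Conversely, from any state the percolation step produces no edges with probability $e^{-O(n)}$, and then the next state is uniform. Hence $\Tmix\leq e^{O(n)}$.
\end{proof}

\section{Basic coupling results}\label{sec:couple}

The couplings in this section adapt those of \cite{CDFR,LNNP,GSV} to several blocks.

\begin{lemma}\label{lem:couple}
Fix $\eta,L>0$, and let $X_0,Y_0$ be $\eta$-tame states with $|\lambda(\alpha_1)-1|\geq\eta$.
\begin{enumerate}
\item If $|\alpha_1(X_0)-\alpha_1(Y_0)|\leq Ln^{-1/2}$, the chains can be coupled to agree after $O(\log n)$ steps with probability $\Omega(1)$.
\item Suppose that $\lambda(\alpha_1)<1$ in both states, and split the blocks into $O(1)$ cells. With probability $\Omega(1)$, a coupling of one step (without renaming) makes every color equally frequent in $X_1$ and $Y_1$ in every cell.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with Part 2. Let $K$ be a large constant. Condition on all vertices in cells of size at most $K$ being isolated in both percolation steps. This has probability $\Omega(1)$, and we color these vertices identically. For a small constant $c_0$, Chebyshev's inequality shows that any other cell $W$ has at least $c_0|W|$ isolated vertices, except with probability $O(1/K)$. Reserve $\lceil c_0|W|\rceil$ of them in each chain, and color everything else.

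The resulting color counts in $W$ have the same means in the two chains. Their variances are at most $\sum_{x\in W}E|C(x)|=O(|W|)$. So with probability at least $1/2$, they differ by $O(\sqrt{|W|})$ in every cell, with a constant independent of $K$. The reserved vertices add multinomial vectors. By the local limit theorem, for large $K$, such a vector and its shift by a zero-sum integer vector of size $O(\sqrt{|W|})$ can be coupled to agree with probability $\Omega(1)$. This proves Part 2.

For Part 1, use the blocks as cells, and give the largest component color $1$ in both chains. By Lemma~\ref{lem:fine} and the smoothness of $G$, the counts again differ by $O(\sqrt n)$ with probability at least $1/2$. So with probability $\Omega(1)$, all color densities agree after one step.

Once they agree, choose a block-preserving permutation $\tau$ with $X_t=Y_t\circ\tau$ that fixes the vertices where $X_t$ and $Y_t$ agree. Transport the whole transition by $\tau$, so that $X_{t+1}=Y_{t+1}\circ\tau$. Agreements persist. A disagreement disappears with probability at least $1/q$, since any two vertices receive the same color with at least this probability. Hence the chains agree after $O(\log n)$ steps with probability $1-o(1)$.
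\end{proof}

\section{Reaching a floor}\label{sec:enter}

We next show that from any state the chain enters a region in which it follows $F$.

\begin{lemma}\label{lem:enter}
There is a floor $b$ such that, from any state, the chain enters $\mathcal R(b)$ with probability $\Omega(1)$ within $O(\log n)$ steps. If $\lambda(\uu)\neq1$, then $O(1)$ steps suffice.
\end{lemma}
\begin{proof}
With probability $\Omega(1)$, the $K$ largest components all receive color $1$. The other components have $\sum|C|^2\leq n^2/K$. Taking $K$ large, Chebyshev's inequality and Lemma~\ref{lem:coarse} give the following for any fixed $\delta>0$ and $p>0$.
\begin{itemize}
\item[$(*)$] From any state, with probability $\Omega(1)$ the next state has some shape $\theta$ with error $\delta$. If $\alpha_1\geq p$ initially, we can also require $\theta\geq G(p)-\delta\one$.
\end{itemize}

\textbf{Case I: $\lambda(\uu)<1$.} For small $s>0$, the vector $b=\uu-s\one$ is a floor, and one use of $(*)$ suffices.

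\textbf{Case II: $\lambda(\uu)>1$.} By Lemma~\ref{lem:F}, the iterates $F^t(\uu)$ increase strictly to an ordered fixpoint. So $b=F^t(\uu)$ is a floor for some $t$. By continuity, $t+2$ uses of $(*)$ with small $\delta$ lead into $\mathcal R(b)$.

\textbf{Case III: $\lambda(\uu)=1$.} We follow the plan used in \cite{GSV} at $B=q$: create a displacement of order $n^{-1/3}$, and show that it grows geometrically. Let $\Lambda$ be the derivative of $\lambda$ at $\uu$, a linear form with positive coefficients. Choose, in this order, a small $\eta_0$, a much smaller $\eta$ for Lemma~\ref{lem:window}, a small $x_0$ and a large $A$. A state is \emph{$x$-good} if it has a shape $\theta$ with $\Lambda(\theta)=x$ and error $\eta_0x$. On compact sets of positive vectors, the partial derivatives of $\lambda$ lie between positive constants. So an $x$-good state has $\lambda(\alpha_1)\geq1+\Omega(x)$, and $\lambda(\alpha_c)\leq1-\Omega(x)$ for $c\geq2$.

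\emph{Growth.} Consider an $x$-good state with $An^{-1/3}\leq x\leq x_0$. Then
\[\eps=\lambda(\alpha_1)-1=\big(1-1/q+O(\eta_0+x_0)\big)x.\]
Give color $1$ to the component $C$ of Lemma~\ref{lem:window}. It satisfies
\[x':=\Lambda(\den C)=\big(2+O(\eta+x_0)\big)\eps\geq\tfrac54x,\]
because $2(1-1/q)\geq4/3$. The components found before $C$ change the densities by $O(\eta x)$. By \eqref{eq:sub}, the remaining components of all colors contribute noise of variance $O(1/(xn))$. So the next state is $x'$-good, except with probability $O(1/(x^3n))$. These failure probabilities sum to $O(A^{-3})$. With probability at least $1/2$, we therefore reach an $x$-good state with $x\geq x_0$ within $O(\log n)$ steps.

This state is tame, and $G(\alpha_1)$ is bounded below in every coordinate. By Lemma~\ref{lem:F}, $b=\uu+sv$ is a floor for small $s>0$. If $s$ is small enough, Lemma~\ref{lem:step} places the next state in $\mathcal R(b)$ with probability $1-o(1)$.

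\emph{The initial displacement.} It remains to reach an $x$-good state with $x\geq An^{-1/3}$ in $O(1)$ steps, with probability $\Omega(1)$. Use $(*)$ with a very small $\delta$. Either we are done, or all color densities are within $O(\delta/\eta_0)$ of $\uu$.

For a class with density near $\uu$ and any large constant $A'$, we have
\begin{equation}\label{eq:crit}
\lambda(\alpha_c)\leq1+A'n^{-1/3}\quad\Longrightarrow\quad\sum_j|C_j|^2=O(A'^2n^{4/3})\ \text{ with probability}\geq1/2.
\end{equation}
Indeed, the sum increases when edges are added. So we may scale $J$ up until $\lambda=1+A'n^{-1/3}$, and then use Lemma~\ref{lem:window} and \eqref{eq:sub}. For larger $\lambda(\alpha_c)$ these two estimates apply directly. Thus each class, independently and with probability at least $1/2$, satisfies
\[\Big(\sum_{j\geq2}|C_j|^2\Big)^{1/2}\leq O(\eta)|C_1|+O_\eta(n^{2/3}).\]
With probability $\Omega(1)$, the largest components of the $q$ classes all receive color $1$, and the next state has a shape $\theta$ with error $O(\eta)\Lambda(\theta)+O_\eta(n^{-1/3})$. Either we are done, or all color densities are now within $A_1n^{-1/3}$ of $\uu$, for a constant $A_1$.

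In the latter case, let $\eps=A_2n^{-1/3}$ with $A_2$ much larger than $A$ and $A_1$. Multiplying $J$ by a factor in $[1,1+2\eps]$ makes $\lambda(\alpha_1)=1+\eps$. Under this modified law, the event of Lemma~\ref{lem:window} has probability at least $1/2$. The stopped exploration queries $O(\eps n^2)$ pairs, and for each pair the two laws have $\chi^2$-divergence $O(\eps^2/n)$. So the likelihood ratio has second moment $\exp(O(\eps^3n))=O(1)$. By Cauchy-Schwarz, the event has probability $\Omega(1)$ under the true law too.

Apply \eqref{eq:sub} to the unexplored part of class $1$, and \eqref{eq:crit} to the other classes. With probability $\Omega(1)$, the next state has shape $\den C$ with error $O(\eta\eps)+O_{A_1}(n^{-1/3})$, where $\Lambda(\den C)=\Theta(\eps)$. For large $A_2$, this is the required good state.
\end{proof}

\section{The chain near a marginal fixpoint}\label{sec:marginal}

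Fix a marginal fixpoint $a$ of order $k$, with $v,P,\xi,\chi$ as in Lemma~\ref{lem:marginal}. Put
\[w=n^{-1/(k+1)},\qquad T=nw^2=w^{1-k}=n^{(k-1)/(k+1)}.\]
Let $\mathcal N$ be the set of $\eta$-tame states with $|\alpha_1-a|\leq\delta$, where $\eta$ and $\delta$ are small constants.

\subsection{Tracking the slow coordinate}

By Lemmas~\ref{lem:F} and~\ref{lem:step}, a step from $\mathcal N$ w.o.p.\ ends in an $\eta$-tame state and has $|\nu|\leq n^{-0.45}$. We condition every step on this event. Over $n$ steps this changes probabilities by $o(1)$, and the moment bounds of Lemma~\ref{lem:step} remain valid.

Let $x_t=\xi(\alpha_1(X_t))$ and $y_t=P(\alpha_1(X_t)-a)$. These are smooth coordinates near $a$. Choose a norm on the range of $P$ in which $F'(a)$ contracts by a factor $\kappa<1$. While $X_t\in\mathcal N$,
\begin{align*}
\|y_{t+1}\|-|x_{t+1}|&\leq(\kappa+O(\delta))\|y_t\|-(1-O(\delta))|x_t|+O(n^{-0.45})\\
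&\leq\tfrac{1+\kappa}2\big(\|y_t\|-|x_t|\big)+O(n^{-0.45}).
\end{align*}
So after $O(\log n)$ steps in $\mathcal N$ we have
\begin{equation}\label{eq:cone}
\|y_t\|\leq|x_t|+n^{-0.4},
\end{equation}
and this bound persists while the chain stays in $\mathcal N$. Under \eqref{eq:cone}, Lemmas~\ref{lem:marginal} and~\ref{lem:step} give
\begin{equation}\label{eq:slow}
x_{t+1}=x_t+\chi x_t^k+O(|x_t|^{k+1}+e_n)+N_{t+1},
\end{equation}
where, given the past, $N_{t+1}$ has mean $0$, variance $\Theta(1/n)$ and fourth moment $O(n^{-2})$.

\subsection{Lower bound on the mixing time}

\begin{lemma}\label{lem:lower}
If $F$ has a marginal fixpoint of order $k$, then $\Tmix=\Omega(n^{(k-1)/(k+1)})$.
\end{lemma}
\begin{proof}
Start two chains at $a\pm wv$. Then \eqref{eq:cone} holds from time $0$, and $x_0=\pm(1+o(1))w$. Stop each chain when $|x_t-x_0|>w/2$. By \eqref{eq:slow}, in $c_0T$ steps the drift contributes $O(c_0Tw^k)=O(c_0w)$, and the martingale part has variance $O(c_0w^2)$. For a small constant $c_0$, Doob's inequality shows that each chain is stopped with probability at most $1/10$. Near $a$, color $1$ is the largest class, so the sign of $x_t$ does not depend on the names of the colors. Hence the two laws at time $\lfloor c_0T\rfloor$ are at distance at least $4/5-o(1)$.
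\end{proof}

\subsection{Passing a fixpoint of even order}

As in \cite{GSV}, we use a potential function that gains from the variance inside the window and from the drift outside it. A shifted arctangent does both.

\begin{lemma}\label{lem:exit}
If $k$ is even, then from any state in $\mathcal N$ the chain reaches $|\alpha_1-a|>\delta$ within $O(T)$ steps with probability at least $1/2$.
\end{lemma}
\begin{proof}
We may assume \eqref{eq:cone}. Replacing $x_t$ by $-x_t$ if necessary, we may also assume $\chi>0$. Let $z=x_t/w$ and $z'=x_{t+1}/w$. By \eqref{eq:slow}, the conditional mean and variance of $z'$ are
\[\bar z=z+\frac{(1+O(\delta))\chi z^k+o(1)}T\qquad\text{and}\qquad\frac UT,\quad c_1\leq U\leq c_2,\]
for positive constants $c_1,c_2$. Let $h(z)=\arctan((z-1)/K)$ with $K$ a large constant. Then $h'>0$, $|h''|\leq h'/K$, and $h''>0$ on $(-\infty,1)$. Since $|\bar z-z|=O(\delta|z|)+o(1)$, the derivative $h'$ varies by at most a factor $2$ between $z$ and $\bar z$. Expanding around $\bar z$, with a third-order error $O(T^{-3/2})$, gives
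\[T\,E[h(z')-h(z)]\geq\frac\chi4z^kh'(z)+\frac U2h''(\bar z)-o(1).\]
If $|z|\leq1/2$, the second term is at least a positive constant. If $|z|>1/2$, it is at least $-c_2h'(z)/K$, so for large $K$ the two terms sum to at least $\chi z^kh'(z)/8$. This is again at least a positive constant, because $k\geq2$. So the bounded function $h$ gains $\Omega(1/T)$ per step in expectation, and the expected exit time is $O(T)$.
\end{proof}

\subsection{Meeting at an attractive marginal fixpoint}

This case does not arise on the complete graph with $q\geq3$. The fluctuations have size $w$, whereas Lemma~\ref{lem:couple} needs the two copies within $O(n^{-1/2})$ in all coordinates at once.

\begin{lemma}\label{lem:meet}
Let $k$ be odd and $\chi<0$. Take $a^\pm$ from Lemma~\ref{lem:orbits} sufficiently close to $a$. There is $L$ such that two independent copies started in $\mathcal R(a^-)\cap\{\alpha_1\leq a^+\}$ satisfy $|\alpha_1(X_t)-\alpha_1(\tilde X_t)|\leq Ln^{-1/2}$ at some time $t=O(T)$, with probability at least $1/2$.
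\end{lemma}
\begin{proof}
By Corollary~\ref{cor:persist}, we may also condition each step on remaining in this set, which lies in $\mathcal N$. After $O(\log n)$ steps, \eqref{eq:slow} applies. Squaring it, and using $|x|e_n\leq\delta x^{k+1}+O(1/n)$, gives
\[Ex_{t+1}^2\leq Ex_t^2-|\chi|\,Ex_t^{k+1}+O(1/n).\]
By Jensen's inequality, $(Ex_t^2)^{-(k-1)/2}$ grows by $\Omega(1)$ per step while $Ex_t^2$ exceeds a large multiple of $w^2$. So there is $t_0=O(T)$ with $Ex_t^2=O(w^2)$ for all $t\geq t_0$. Let $t_1=t_0+\lceil AT\rceil$ for a large constant $A$. Summing the same inequality gives
\begin{equation}\label{eq:errors}
\sum_{t_0\leq t<t_1}E\big[x_t^{k+1}+\tilde x_t^{k+1}+e_n\big]=O_A(w^2\log^6n)=o(w).
\end{equation}

Let $D_t=x_t-\tilde x_t$ and $R_t=\max\{|D_t|,\|y_t-\tilde y_t\|\}$. Then $R_t$ is comparable to $|\alpha_1(X_t)-\alpha_1(\tilde X_t)|$. By \eqref{eq:cone}, $ER_t\leq K_1w$ for $t\geq t_0$, where $K_1$ does not depend on $A$. Put $\sigma=n^{-1/2}$, and let $\tau$ be the first $t\geq t_0$ with $R_t\leq L'\sigma$, where $L'$ is a large constant.

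Consider a step from $R=R_t>L'\sigma$, with expectations conditional on the past. Let $\zeta=\mathrm{sgn}(D_t)(D_{t+1}-D_t)$, where $\mathrm{sgn}(0)=1$. Since $x\mapsto\chi x^k$ is decreasing, \eqref{eq:slow} gives
\[E\zeta\leq O(x_t^{k+1}+\tilde x_t^{k+1}+e_n),\qquad E\zeta^2=\Omega(\sigma^2).\]
Let $Q=|\nu|+|\tilde\nu|$ be the total noise of this step. Then
\[|\zeta|=O(\delta R+Q),\qquad\|y_{t+1}-\tilde y_{t+1}\|\leq\kappa R+O(\delta R+Q).\]
On the event $\mathcal A=\{Q\leq\delta R\}$, these imply $|\zeta|\leq R/2$ and $R_{t+1}\leq R+\zeta$. Off $\mathcal A$, each of $R$, $R_{t+1}$ and $|\zeta|$ is $O(Q)$. The fourth moment bound gives
\[E[Q;\mathcal A^c]=O(\sigma^4/R^3),\qquad E[\zeta^2;\mathcal A^c]=O(\sigma^4/R^2).\]
In particular $E[\zeta^2;\mathcal A]=\Omega(\sigma^2)$ when $L'$ is large.

Now use the increasing concave function $g(R)=\sqrt{w(R+w)}+\sqrt{\sigma R}$, which has $g'\leq1$ on $[\sigma,\infty)$. A second-order expansion on $\mathcal A$, and concavity off $\mathcal A$, give
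\[Eg(R_{t+1})-g(R)\leq O(x_t^{k+1}+\tilde x_t^{k+1}+e_n)-\Omega(\sigma^2)\left(\frac{w^{1/2}}{(R+w)^{3/2}}+\frac{\sigma^{1/2}}{R^{3/2}}\right)+O\Big(\frac{\sigma^4}{R^3}\Big).\]
For large $L'$, the term $\sigma^{5/2}R^{-3/2}$ absorbs the last error. Sum over $t_0\leq t<\min(\tau,t_1)$, and use \eqref{eq:errors} and $Eg(R_{t_0})=O(w)$. We get
\[\frac{\sigma^2}w\sum_{t_0\leq t<t_1}\Pr(\tau>t,\ R_t\leq4K_1w)=O(w),\]
with a constant independent of $A$. Each summand is at least $\Pr(\tau>t_1)-1/4$. Since $\sigma^2T=w^2$, we conclude that $\Pr(\tau>t_1)\leq1/4+O(1/A)$.
\end{proof}

\section{Proof of the classification}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assertion about marginal fixpoints is in Lemma~\ref{lem:marginal}, and Part 1 was proved in Section~\ref{sec:slow}. Let $b$ be the floor of Lemma~\ref{lem:enter}. Let $T_*=n^{(k-1)/(k+1)}$ for the largest order $k$, or $T_*=1$ if there is no marginal fixpoint. Suppose that the chain is in $\mathcal R(b)$.

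\textbf{Raising the lower bound.} Suppose that $\alpha_1\geq p$, where $p\geq b$ and $F(p)>p$. Initially $p=b$. By Lemma~\ref{lem:orbits}, the orbit of $p$ converges to an attractive or rising fixpoint $a$. By Corollary~\ref{cor:persist}, after $O(1)$ steps $\alpha_1$ exceeds any prescribed vector below $a$, with probability $1-o(1)$.

If $a$ is rising, take $\delta$ from Lemma~\ref{lem:exit}. Since $F$ is monotone and $F'(a)$ is positive, $F(p')>a$ whenever $p'\geq a$ and $p'\neq a$. By compactness, for small $s>0$,
\[p'\geq\gamma(-s),\quad|p'-a|\geq\delta\quad\Longrightarrow\quad F(p')\geq\gamma(2s).\]
Also $F(\gamma(\pm s))>\gamma(\pm s)$. So the bound $\alpha_1\geq\gamma(-s)$ is reached, and it persists. By Lemma~\ref{lem:exit}, with probability $\Omega(1)$ the chain moves to distance more than $\delta$ from $a$ within $O(T_*)$ steps. By Lemma~\ref{lem:step}, one step later $\alpha_1\geq\gamma(s)$. We repeat the argument with $p=\gamma(s)>a$.

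The fixpoints met in this way increase strictly, and only finitely many are marginal. So the procedure ends at an attractive fixpoint. In particular, one exists.

\textbf{Lowering the upper bound.} From now on, let $a$ be the only attractive fixpoint, and fix $a^\pm$ close to it. We have reached the bound $\alpha_1\geq a^-$, which persists. Since $F(\one)<\one$, we can run the same argument downward from $p=\one$, through falling fixpoints. It must also end at $a$. So within $O(T_*)$ steps, with probability $\Omega(1)$, we have $a^-\leq\alpha_1\leq a^+$. After one more step the chain is in $\mathcal S=\mathcal R(a^-)\cap\{\alpha_1\leq a^+\}$, where it stays for $n$ steps with probability $1-o(1)$.

Together with Lemma~\ref{lem:enter}, this shows that two independent copies from arbitrary states are both in $\mathcal S$ at a time $O(T_*+\log n)$, with probability $\Omega(1)$.

\textbf{Coupling.} If $a$ is marginal, apply Lemma~\ref{lem:meet}. Otherwise $F$ contracts near $a$ by a factor $\kappa<1$ in some norm. Lemma~\ref{lem:step} then gives $E|\alpha_1-a|=O(\kappa^t+n^{-1/2})$ after $t\leq n$ further steps. In both cases Part 1 of Lemma~\ref{lem:couple} applies, and $\Tmix=O(T_*+\log n)$. With Lemma~\ref{lem:lower}, this proves Part 2.

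\textbf{No marginal fixpoint, $a=\uu$.} Here $\lambda(\uu)<1$, so both copies reach $\mathcal S$ in $O(1)$ steps with probability $\Omega(1)$. Apply Part 2 of Lemma~\ref{lem:couple} to the cells determined by the blocks and the two initial colorings. The laws of both chains are invariant under permutations within cells. So their distance equals the distance between the laws of their cell counts, which is $1-\Omega(1)$. Hence $\Tmix=\Theta(1)$.

\textbf{No marginal fixpoint, $a$ ordered.} Only the lower bound remains. Let $r=r(a)\in(0,1)$, with Perron vectors satisfying $\ell\cdot v=1$. Start two chains at $a\pm n^{-1/4}v$. By Lemma~\ref{lem:step}, w.o.p.\ they stay within $O(n^{-1/4})$ of $a$ for $n$ steps, and
\[\ell\cdot(\alpha_1(X_t)-a)=\pm r^tn^{-1/4}+O(n^{-0.45}).\]
The sign distinguishes them for $\Omega(\log n)$ steps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
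We have $F(z\one)=F_1(z)\one$, where $F_1$ is the map of the complete graph. At an ordered fixpoint $z\one$, the Perron vector is $\one$ and $r=F_1'(z)$. We use the description of $F_1$ in \cite[Sections 2--3]{GSV}.

For $B<\Bu$, the orbit of $\one$ converges to $\uu$, so $\uu$ is the only fixpoint. For $B=\Bu$, the map $F_1$ has one further fixpoint $z$, with $F_1'(z)=1$ and $F_1''(z)<0$. Orbits above $z$ converge to $z$, and orbits below it converge to $1/q$. Thus $z\one$ is the largest fixpoint and is marginal of order $2$. Any other fixpoint is strictly below it, and so equals $\uu$.

For $\Bu<B<q$, both $\uu$ and an ordered fixpoint with $r<1$ are attractive. For $B\geq q$, all orbits of $F_1$ in $(1/q,1]$ converge to one point $z$, and $F_1'(z)<1$. By monotonicity, $z\one$ is the only ordered fixpoint, and $\lambda(\uu)\geq1$. Theorem~\ref{thm:main} now gives \eqref{eq:known}.
\end{proof}

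\section{Constructing the examples: Proof of Theorem~\ref{thm:examples}}\label{sec:construct}

Fix $q\geq3$ and $k\geq2$. We need a marginal fixpoint of order $k$. We must also control $F$ globally, since a second attractive fixpoint would make the mixing time exponential.

\subsection{A scalar equation with a single zero of order $k$}

Let $\varphi(y)=f(y)/y$. The function $1/\varphi(y)=y+qy/(e^y-1)$ is strictly convex, tends to infinity, and has derivative $1-q/2<0$ at $0$. So $\varphi'(0)>0$, and $\varphi'$ changes sign exactly once on $(0,\infty)$. Also $\varphi(0)=1/q$, and $\varphi^{(j)}(y)=O(y^{-j-1})$ as $y\to\infty$. For $w>0$, put
\[\varphi_w(S):=\varphi(wS)-\varphi(w).\]

\begin{lemma}\label{lem:scalar}
There are finitely many positive rationals $w_i$ and positive reals $c_i$ such that $h=\sum_ic_i\varphi_{w_i}$ has a zero of order exactly $k$ at $S=1$, and $h(S)/(S-1)^k<0$ for all other $S\geq0$.
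\end{lemma}

Let $\mathcal X$ be the Banach space of continuous functions on $[0,\infty]$ that are $C^k$ on $[1/2,2]$ and vanish at $1$. Its norm is the supremum norm plus the $C^k[1/2,2]$ norm. The map $w\mapsto\varphi_w$ is bounded and continuous from $(0,\infty)$ to $\mathcal X$. We first allow coefficients of both signs.

\begin{lemma}\label{lem:dense}
The space $\mathcal D$ of functions $\int\varphi_w\,\omega(w)\,dw$, with $\omega$ continuous and compactly supported in $(0,\infty)$, is dense in $\mathcal X$.
\end{lemma}
\begin{proof}
Take a continuous linear functional that vanishes on $\mathcal D$, and extend it to be zero on constants. It then vanishes on $S\mapsto\varphi(wS)$ for every $w$. In the variable $t=\log S$, write it as $m_-\delta_{-\infty}+m_+\delta_{+\infty}+U$. Here $U$ is a finite measure on $\mathbb R$ plus a compactly supported distribution of order at most $k$, so its Fourier transform is continuous.

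With $\psi(t)=\varphi(e^t)$, we have $m_-/q+U(\psi(\cdot+x))=0$ for all $x$. Differentiating in $x$ and taking Fourier transforms gives $\widehat U(-\zeta)\widehat{\psi'}(\zeta)=0$. The function $\psi'$ and its derivatives decay exponentially. So $\widehat{\psi'}$ is analytic near the real line, and its real zeros are isolated. Hence $U=0$. Then $m_-=0$, and testing on constants gives $m_+=0$. The Hahn-Banach theorem finishes the proof.
\end{proof}

The next lemma supplies the power law that removes the negative coefficients.

\begin{lemma}\label{lem:power}
There are $s\in(0,1)$ and $\kappa>0$ such that the functions
\[h_\eps:=\eps^{s-1}\int_\eps^\infty\varphi_w\,w^{-s-1}\,dw,\qquad\eps>0,\]
are decreasing in $S$, and converge to $-\kappa(S-1)$ in $C^k[0,K]$ as $\eps\to0$, for every $K$.
\end{lemma}
\begin{proof}
The integral $I(s)=\int_0^\infty y^{-s}\varphi'(y)\,dy$ is continuous on $[0,1)$. We have $I(0)=-1/q$, and $I(s)\to+\infty$ as $s\uparrow1$ because $\varphi'(0)>0$. Choose $s$ with $I(s)=0$. As $\varphi'$ changes sign once, $\int_0^xy^{-s}\varphi'(y)\,dy>0$ for every $x>0$. For $S>0$,
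\[h_\eps'(S)=(\eps S)^{s-1}\int_{\eps S}^\infty y^{-s}\varphi'(y)\,dy=-(\eps S)^{s-1}\int_0^{\eps S}y^{-s}\varphi'(y)\,dy=-\int_0^1t^{-s}\varphi'(\eps St)\,dt.\]
The middle expression is negative. The last one gives the convergence, with $\kappa=\varphi'(0)/(1-s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $\mathcal C\subset\mathcal X$ be the convex cone generated by the $\varphi_w$ with $w$ rational. Its closure contains the integral of $\varphi_w$ against any finite positive measure. Since $\eps^{s-1}\to\infty$, every $g\in\mathcal D$ satisfies $h_\eps+g\in\overline{\mathcal C}$ for all small $\eps$.

Let $\mathcal O$ be the convex set of continuous functions $h$ on $[0,\infty)$, of class $C^k$ on $[1/2,2]$, with
\[(-1)^kh<0\text{ on }[0,1/2],\qquad h^{(k)}<0\text{ on }[1/2,2],\qquad\sup_{S\geq2}h(S)<0.\]
The set $\mathcal O\cap\mathcal X$ is open in $\mathcal X$. Let $\pi(h)=(h'(1),\dots,h^{(k-1)}(1))$. By Taylor's theorem, it suffices to find $h\in\mathcal C\cap\mathcal O$ with $\pi(h)=0$.

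Write $h_0(S)=-\kappa(S-1)$. Define $g_0\in\mathcal X$ by $h_0+g_0=-(S-1)^k$ on $[0,2]$, with $g_0$ constant on $[2,\infty]$. Then $\pi(h_0+g_0)=0$, and $h_0+g\in\mathcal O$ for all $g$ near $g_0$. The linear map $\pi:\mathcal X\to\mathbb R^{k-1}$ is onto. So Lemma~\ref{lem:dense} gives $g_1,\dots,g_k\in\mathcal D$ such that each $h_0+g_j$ lies in $\mathcal O$, and the points $\pi(h_0+g_j)$ span a simplex with $0$ in its interior.

For small $\eps$, the functions $h_\eps+g_j$ have the same two properties. On any fixed interval $[0,K]$ this follows from convergence. On $[K,\infty)$ we use $h_\eps\leq h_\eps(K)$, having chosen $K$ with $\kappa(K-1)>1+\max_j\sup|g_j|$.

These functions lie in $\overline{\mathcal C}$, and both properties are open. So we may replace them by nearby elements of $\mathcal C$. A convex combination of these elements lies in $\mathcal C\cap\mathcal O$ and is mapped to $0$ by $\pi$.
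\end{proof}

\subsection{From the scalar equation to a graph}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Take $w_i,c_i,h$ from Lemma~\ref{lem:scalar}, and let $Z=\sum_ic_i\varphi(w_i)$. Define $B_0>0$ and a probability vector $(\varrho_i)$ by $B_0\varrho_iw_i^2=c_i/Z$. Then
\begin{equation}\label{eq:Phi}
\Phi(S):=B_0\sum_i\varrho_iw_if(w_iS)=S+S\,h(S)/Z.
\end{equation}

We imitate the couplings $B_0w_iw_j$ by an unweighted graph. Fix an integer $Q>\max_iw_i^2$, and a large $N$ for which all the numbers $Nw_iw_j/Q$ are integers. Choose sets $A_{ij}=A_{ji}\subset\mathbb Z_N$ of these sizes whose nontrivial Fourier coefficients are $o(N)$. Random sets have this property by Hoeffding's inequality. The graph $H$ has vertices $(i,x)$ with $x\in\mathbb Z_N$, and $(i,x)$ is adjacent to $(j,y)$ when $x+y\in A_{ij}$. Give $(i,x)$ the proportion $\varrho_i/N$, and set $B=B_0Q$.

Let $\|\cdot\|$ be the $L^2$ norm weighted by these proportions, so that $M$ is self-adjoint. Let $\Pi$ be the orthogonal projection that averages over $x$, and let $\mathbf w$ be the vector with entry $w_i$ at $(i,x)$. Then $M$ commutes with $\Pi$, and
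\[M\Pi\theta=S(\theta)\,\mathbf w,\qquad\text{where }S(\theta)=B_0\sum_i\varrho_iw_i(\Pi\theta)_i.\]
On the kernel of $\Pi$, the norm of $M$ tends to $0$ as $N\to\infty$. Fix $N$ for which it is less than both $1/2$ and $S(\mathbf w)$. Then $S(\mathbf w)$ is a simple eigenvalue of $M$ with the positive eigenvector $\mathbf w$. Hence $H$ is connected, and
\[\lambda(\uu)=S(\mathbf w)/q=\Phi'(0)=1+h(0)/Z.\]

For $\theta\geq0$, put $S=S(\theta)$ and $\Delta=\|f(M\theta)-\theta\|$. Since $f$ is $1$-Lipschitz and $f(S\mathbf w)$ lies in the range of $\Pi$,
\[\|\theta-\Pi\theta\|\leq\|\theta-f(S\mathbf w)\|\leq\Delta+\tfrac12\|\theta-\Pi\theta\|.\]
So $\|\theta-f(S\mathbf w)\|\leq2\Delta$. Applying the linear form $S(\cdot)$ gives $|S-\Phi(S)|=O(\Delta)$. By \eqref{eq:Phi}, the only nonzero solution of $\theta=f(M\theta)$ is therefore $\theta^*=f(\mathbf w)$, and near it $\|\theta-\theta^*\|=O(\Delta^{1/k})$.

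On the other hand, along the curve $\theta=f(S\mathbf w)$ we have
\[f(M\theta)-\theta=f(\Phi(S)\mathbf w)-f(S\mathbf w)=O(|S-1|^k).\]
By Part 2 of Lemma~\ref{lem:F}, the map $F$ has exactly one ordered fixpoint $a^*$. Since $k\geq2$, the Jacobian $F'(a^*)$ fixes the tangent of this curve, which is a positive vector. So $a^*$ is marginal, and the two estimates show that its order is exactly $k$.

If $k$ is odd, then $h(0)>0$, so $\lambda(\uu)>1$ and $\uu$ is not a fixpoint. If $k$ is even, then $a^*$ is not attractive by Lemma~\ref{lem:orbits}. In both cases $F$ has at most one attractive fixpoint. Part 2 of Theorem~\ref{thm:main} gives $\Tmix=\Theta(n^{(k-1)/(k+1)})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGZ} A. Blanca, R. Gheissari and X. Zhang. Mean-field Potts and random-cluster dynamics from high-entropy initializations. arXiv:2404.13014.
\bibitem{BS} A. Blanca and A. Sinclair. Dynamics for the mean-field random-cluster model. RANDOM 2015. arXiv:1412.6180.
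\bibitem{BSong} A. Blanca and Z. Song. Cutoff for the Swendsen-Wang dynamics on the complete graph. arXiv:2507.20482.
\bibitem{BJR} B. Bollob\'as, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31, 2007.
\bibitem{CDFR} C. Cooper, M. Dyer, A. Frieze and R. Rue. Mixing properties of the Swendsen-Wang process on the complete graph and narrow grids. \emph{J. Math. Phys.} 41, 2000.
\bibitem{EN} R. Ellis and C. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. \emph{Z. Wahrsch. Verw. Gebiete} 44, 1978.
\bibitem{GSV} A. Galanis, D. \v{S}tefankovi\v{c} and E. Vigoda. Swendsen-Wang algorithm on the mean-field Potts model. \emph{Random Structures Algorithms} 54, 2019. arXiv:1502.06593.
\bibitem{GLP} R. Gheissari, E. Lubetzky and Y. Peres. Exponentially slow mixing in the mean-field Swendsen-Wang dynamics. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2020. arXiv:1702.05797.
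\bibitem{GGHJM} C. Giardin\`a, C. Giberti, R. van der Hofstad, G. Janssen and N. Maitra. Annealed Potts models on rank-1 inhomogeneous random graphs. Preprint, 2025.
\bibitem{GJ} V. Gore and M. Jerrum. The Swendsen-Wang process does not always mix rapidly. \emph{J. Stat. Phys.} 97, 1999.
\bibitem{HS} M. Hirsch and H. Smith. Monotone maps: a review. \emph{J. Difference Equ. Appl.} 11, 2005.
\bibitem{KM} C. K\"ulske and D. Mei{\ss}ner. Stable and metastable phases for the Curie-Weiss-Potts model in vector-valued fields via singularity theory. arXiv:2005.01405.
\bibitem{LP} D. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
\bibitem{LNNP} Y. Long, A. Nachmias, W. Ning and Y. Peres. A power law of order 1/4 for critical mean field Swendsen-Wang dynamics. \emph{Mem. Amer. Math. Soc.} 232, 2014.
\bibitem{ML} A. Martin-L\"of. Symmetric sampling procedures, general epidemic processes and their threshold limit theorems. \emph{J. Appl. Probab.} 23, 1986.
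\bibitem{NP} A. Nachmias and Y. Peres. Component sizes of the random graph outside the scaling window. \emph{ALEA} 3, 2007.
\bibitem{Park} S. Park, Y. Jang, A. Galanis, J. Shin, D. \v{S}tefankovi\v{c} and E. Vigoda. Rapid mixing Swendsen-Wang sampler for stochastic partitioned attractive models. AISTATS 2017. arXiv:1704.02232.
\end{thebibliography}

\end{document}
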